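# THE SCOPE OF ANALYTIC METHODS FOR THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cottle, Pang and Venkateswaran identified the matrices $M$ for which the Karush-Kuhn-Tucker (KKT) points of the natural quadratic program always solve the linear complementarity problem $(q,M)$. They speculated that other classes, such as the copositive-plus matrices, might have analytic methods of their own. We study this for programs in any finite number of variables, with convex feasible sets, compact level sets, and data and output continuous in $q$.

For first-order conditions the answer is negative. We exhibit a positive $9\times9$ matrix for which every such program has, for some $q$, a KKT point that yields no solution. Here the objective is assumed to be continuously differentiable, with KKT values that are locally bounded and contain no interval. The same holds for an open set of matrices, and with probability tending to one for large matrices with independent uniform entries in $(0,1)$. The obstruction is a Hopf invariant. It also excludes continuous iterations on compact convex sets that converge stably from every starting point, both for these problems and for $10\times10$ bimatrix games.

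For second-order conditions the answer is positive. We characterize the matrices that have a program without spurious local minimizers, and show that they include all copositive-plus matrices.

## 1. Introduction.

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) $(q,M)$ asks for a vector $z$ with

$$z\ge0,\qquad w=q+Mz\ge0,\qquad z^Tw=0 .$$

We write $S(q,M)$ for its solution set. The vectors $q$ for which the inequalities are consistent form the cone $B_M=\operatorname{pos}(I,-M)$.

An analytic method for this problem minimizes a function and extracts a solution from the optimality conditions. Cottle, Pang and Venkateswaran [4] considered the program

$$\text{minimize } z^T(q+Mz)\quad\text{subject to } z\ge0,\ q+Mz\ge0, \tag{1}$$

and proved that its KKT points solve $(q,M)$ for all $q$ exactly when $M$ is row sufficient. Other programs serve other matrices. Examples are the minimization of $q^Tz+\frac12z^TMz$ for symmetric $M$, the linear programs of Mangasarian [13], and the merit functions surveyed in [7]. Lemke's algorithm [12], however, solves every feasible problem with a copositive-plus matrix. The third remark after Theorem 4 of [4] speculates about further analytic methods and points to this class. We make the speculation precise by allowing auxiliary variables and an arbitrary continuous rule for recovering $z$. *Does every copositive-plus matrix have some program whose KKT points all yield solutions?*

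Under the continuity, compactness and regularity assumptions of Section 2, the answer is no, even for matrices with positive entries (Theorem 5). The proof needs no complexity hypothesis and no bound on the size of the program. It also excludes a broad class of iterative algorithms.

One may then ask less of the program. *Which matrices have a program whose local minimizers all yield solutions?* We call them persistent and describe them through the components of their solution sets (Theorem 8). They include every copositive-plus matrix, and the program can always be taken to be quadratic.

The closest earlier impossibility results concern games. Milionis, Papadimitriou, Piliouras and Spendlove [16] exhibit a game whose set of equilibria is not the chain recurrent set of any dynamics on the strategy space. Soleymani, Farina, Jaillet and Piliouras [17] obtain homological barriers that also cover rules with memory. These arguments rest on the shape of the target set. We ask only that some solution be found, which is no obstacle for a single instance; our obstruction comes from continuity in the data. Biggar, Papadimitriou and Piliouras [1] give a conditional barrier to efficiently computable dynamics with a Lyapunov function. In spirit, our result resembles McMullen's theorem [15] on iterative root finding.

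Several ingredients are borrowed. The index of Section 3 is a case of Dold's fibrewise index [6]. The comparison of an index with the degree of the solution graph follows DeMichelis and Germano [5], and the use of cyclic systems goes back to Fuller [8]. That nonvanishing gradient fields cannot carry a Hopf invariant is an idea from pseudoisotopy theory; see Laudenbach [11].

## 2. The Associated Programs.

Fix $M$ and a closed set $B\subset B_M$. Gradients are always taken with respect to $x$.

**Definition.** A *formulation over $B$* consists of nonempty closed convex sets $X(q)\subset R^N$ for $q\in B$, a continuous objective $\phi:B\times R^N\to R$, and a continuous output $Z:B\times R^N\to R^n$, such that

(F1) the point $\Pi(q,x)$ of $X(q)$ nearest to $x$ is continuous in $(q,x)$;

(F2) for every compact $B'\subset B$ and every $c$, the set $\{(q,x):q\in B',\ x\in X(q),\ \phi(q,x)\le c\}$ is compact.

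A point $x\in X(q)$ is *spurious* if $Z(q,x)\notin S(q,M)$. It is a *KKT point* if $\nabla\phi(q,x)^T(x'-x)\ge0$ for all $x'\in X(q)$, and $\phi(q,x)$ is then a *KKT value*. The formulation is *regular* if

(F3) $\nabla\phi$ exists and is continuous in $(q,x)$;

(F4) the KKT values are bounded above as $q$ ranges over any compact set, and for each $q$ they contain no interval.

Condition (F1) holds for nonempty polyhedra $\{x:Ax\ge b(q)\}$ with $b$ continuous. If these are bounded and $\phi$ is $C^\infty$ in $x$ and satisfies (F3), then (F2) is clear, and (F4) follows from Sard's theorem on each face.

Condition (F4) also holds for every quadratic program with fixed Hessian and constraint matrix whose remaining data are affine in $q$. Indeed, the KKT pairs $(q,x)$ form finitely many polyhedra. On the slice of one of them over $q$ the objective is constant, and a nonempty slice contains a point of norm $O(1+\|q\|)$. In particular, (1) is a regular formulation whenever $M$ is positive.

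It is convenient to pass from programs to algorithms. A *$\delta$-cycle* of a map $T$ is a sequence $x_1,\dots,x_m$ with $\|x_{i+1}-T(x_i)\|\le\delta$, indices being taken modulo $m$. A point is *chain recurrent* [2] if it lies on a $\delta$-cycle for every $\delta>0$. On a compact set, periodic points and limit points of orbits of a continuous map are chain recurrent.

**Definition.** A *stable iteration over $B$* consists of a nonempty compact convex set $X\subset R^N$ and continuous maps $T:B\times X\to X$ and $Z:B\times X\to R^n$ with the following property. Whenever $x$ is chain recurrent for $T(q,\cdot)$, the points $Z(q,x)$ and $Z(q,T(q,x))$ lie in the same connected component of $S(q,M)$.

Any continuous iteration on $X$ whose convergence survives small errors has this property. More exactly, suppose that for each $q$ and $\varepsilon>0$ there is a $\delta>0$ such that, along every sequence with $\|x_{k+1}-T(q,x_k)\|\le\delta$, the outputs are eventually within $\varepsilon$ of $S(q,M)$ and of their predecessors. Running repeatedly around $\delta$-cycles shows that the iteration is stable.

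**Lemma 1.** If there is a regular formulation without spurious KKT points over a compact set $B$, then there is a stable iteration over $B$.

**Proof.** Put $\bar x=\Pi(q,x)$ and $d=\Pi(q,\bar x-\nabla\phi(q,\bar x))-\bar x$. Then $\nabla\phi(q,\bar x)^Td\le-\|d\|^2$, and $d=0$ exactly when $\bar x$ is a KKT point. Let $\tau$ be the largest $t\in[0,1]$ with

$$t+\max_{0\le s\le t}\|\nabla\phi(q,\bar x+sd)-\nabla\phi(q,\bar x)\|\le\tfrac12\|d\| .$$

The left side is jointly continuous, strictly increasing in $t$, and zero at $t=0$. Hence $\tau$ is continuous in $(q,x)$, and positive when $d\neq0$. With $A(q,x)=\bar x+\tau d\in X(q)$ and $\psi(q,x)=\phi(q,\bar x)$, we have

$$\psi(q,A(q,x))\le\psi(q,x)-\tfrac12\tau\|d\|^2 . \tag{2}$$

Let $c_0$ exceed all KKT values. Let $X$ be a closed ball containing all the sets $\{x\in X(q):\phi(q,x)\le c_0\}$, and let $c_1$ be the maximum of $\psi$ on $B\times X$. By (F2), the decrease in (2) is bounded away from zero wherever $c_0\le\psi\le c_1$. Some iterate $T(q,\cdot)$ of $A(q,\cdot)$, of order independent of $q$, therefore maps $X$ into $X\cap X(q)$.

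Fix $q$, and let $x$ be chain recurrent. Then $x\in T(X)\subset X(q)$. If $x$ is not a KKT point, (F4) gives a number $c$, not a KKT value, with $\psi(Tx)<c<\psi(x)$. By (2), $T$ maps the compact set $X\cap\{\psi\le c\}$ into $\{\psi<c\}$. For small $\delta$, a $\delta$-cycle starting at $x$ thus enters $\{\psi\le c\}$ and cannot leave it, which is absurd. So $x$ is a KKT point. It is therefore fixed by $T$, and its output is a solution. ■

## 3. Hopf Points.

Define

$$f_M(y)=y^+-My^-.$$

The map $z\mapsto q+Mz-z$ is a homeomorphism of $S(q,M)$ onto $f_M^{-1}(q)$. Recall from [3] that $M\in\mathbf R_0$ means $f_M^{-1}(0)=\{0\}$, and that $\deg M$ is then the Brouwer degree of $f_M$. Positive matrices belong to $\mathbf R_0$.

We need the analogue of degree for systems with one more unknown than equations. Let $\Omega\subset R^{p+1}$ be open, with $p\ge3$, and let $g:\Omega\to R^p$ be continuous with compact zero set. Take a compact neighborhood $U\subset\Omega$ of that set and an open ball $D$ about $0$ that misses $g(\partial U)$. Send $x$ to $g(x)$ if $x\in U$ and $g(x)\in D$, and to $\infty$ otherwise. This defines a map from $S^{p+1}=R^{p+1}\cup\infty$ to $S^p=D\cup\infty$. Its class

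$$h(g)\in\pi_{p+1}(S^p)=\mathbb Z/2$$

is the *index* of $g$. The following properties are standard [6], [9, Chapter 4].

(H1) The index depends only on $g$ near its zero set, and vanishes if that set is empty. It is constant along homotopies with compact zero set. In particular, two maps $(c,a)$ and $(c,a')$ that agree wherever $c=0$ have the same index.

(H2) The index is unchanged by invertible affine changes of the unknowns, by invertible linear changes of the equations, and by taking the product of $g$ with an identity map.

(H3) Let $G$ map an open subset of $R^{p+1}$ continuously to $R^{p+1}$. Let $K$ be a compact convex set with $G^{-1}(K)$ compact, so that $G$ has the same degree $\deg(G,K)$ at all points of $K$. If the zeros of $g$ lie in $K$, then $h(g\circ G)=\deg(G,K)\,h(g)$.

For (H3), note that $G$ induces a map of degree $\deg(G,K)$ from $S^{p+1}$ to the one-point compactification of a small open convex neighborhood of $K$. Precomposition with such a map multiplies homotopy classes by its degree. The analogues of (H1) and (H3) hold for the degree of square systems.

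The basic example is the Hopf map

$$\chi(u,v)=\big(2(u_1v_1-u_2v_2),\ 2(u_1v_2+u_2v_1),\ \|u\|^2-\|v\|^2\big),\qquad u,v\in R^2 .$$

On the unit sphere it generates $\pi_3(S^2)$. Its suspension generates $\pi_4(S^3)$, so $h(\chi)=1$.

**Definition.** A vector $y_0$ is a *Hopf point* of $M$ if, for some linear map $L$ of $R^n$ onto $R^{n-1}$, it is an isolated zero of

$$g(y)=L\big(f_M(y)-f_M(y_0)\big)$$

and $g$ has index $1$ near $y_0$.

By homogeneity, positive multiples of Hopf points are Hopf points. We now construct one. Let $R:R^4\to R^8$, $C:R^8\to R^3$ and $J:R^3\to R^4$ be the linear maps

$$R(u,v)=(u_1+v_1,\ u_1-v_1,\ u_2+v_2,\ u_2-v_2,\ u_1+3v_2,\ u_1-3v_2,\ u_2+3v_1,\ u_2-3v_1),$$

$$C=\begin{bmatrix}1&-1&-1&1&0&0&0&0\\0&0&0&0&1&-1&1&-1\\2&2&2&2&-1&-1&-1&-1\end{bmatrix},\qquad J(a,b,c)=\Big(\frac c4,\ \frac c4,\ \frac{b+3a}{12},\ \frac{b-3a}{12}\Big).$$

Since $CR(u,v)=(2v_1-2v_2,\ 6v_1+6v_2,\ 2u_1+2u_2)$, we have $CRJ=I$. Put

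$$H=I-2RJC=\frac16\begin{bmatrix}
-3&-3&-3&-9&2&4&2&4\\
-3&-3&-9&-3&4&2&4&2\\
-3&-9&-3&-3&2&4&2&4\\
-9&-3&-3&-3&4&2&4&2\\
3&-15&-15&3&6&6&0&6\\
-15&3&3&-15&6&6&6&0\\
-15&3&3&-15&0&6&6&6\\
3&-15&-15&3&6&0&6&6
\end{bmatrix}.$$

Choose a linear map $P$ of $R^8$ onto $R^4$ whose kernel is the range of $R$. Then $L_0=(P,C)$ maps $R^8$ onto $R^7$. Let $\mathcal H$ be the set of $8\times8$ matrices $H'$ such that $L_0f_{H'}$ vanishes only at the origin and has index $1$.

**Lemma 2.** The set $\mathcal H$ is open, is closed under multiplication by positive numbers, and contains $H$.

**Proof.** Openness follows from homogeneity, compactness of the unit sphere, and (H1). The second assertion follows from the homotopy $f_{\lambda H'}(y)=f_{H'}(y^+-\lambda y^-)$, $\lambda>0$.

Since $f_H(y)=y+2RJCy^-$, we have

$$L_0f_H(y)=(Py,\ Cy+2Cy^-)=(Py,\ C|y|),$$

where $|y|$ is taken componentwise. Write $y=R(u,v)+y'$ with $y'$ in a complement of the range of $R$. By the homotopy $(Py',\,C|R(u,v)+\lambda y'|)$ and (H2), it suffices to show that $\gamma(u,v)=C|R(u,v)|$ vanishes only at the origin and has index $1$.

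The number $|a+b|-|a-b|$ has the sign of $ab$. Hence the first two components of any convex combination of $\gamma$ and $\chi$ have the form

$$a_{11}-a_{22},\qquad a_{12}+a_{21},\qquad\text{where }\operatorname{sign}a_{ij}=\operatorname{sign}(u_iv_j).$$

Suppose both vanish. Then $a_{11}a_{22}=a_{11}^2$ and $a_{12}a_{21}=-a_{12}^2$ both have the sign of $u_1u_2v_1v_2$. So all $a_{ij}$ are zero, and either $u=0$ or $v=0$. But $\gamma_3(u,0)=2\|u\|_1$ and $\gamma_3(0,v)=-2\|v\|_1$ have the same signs as the corresponding values of $\chi_3$. The combination therefore vanishes only at the origin, and $h(\gamma)=h(\chi)=1$. ■

Let $\mathcal O$ be the set of positive $9\times9$ matrices in which the Schur complement of the $(1,1)$ entry belongs to $\mathcal H$. It is an open cone. If $E$ is the matrix of ones, then $\mathcal O$ contains

$$M_\varepsilon=E+\varepsilon\begin{bmatrix}0&0\\0&H\end{bmatrix},\qquad 0<\varepsilon<\tfrac25, \tag{3}$$

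whose Schur complement is $\varepsilon H$.

**Lemma 3.** A matrix with a principal submatrix in $\mathcal O$ has a Hopf point.

**Proof.** We may assume that the submatrix is the leading one. Put $\beta=\{2,\dots,9\}$ and $\rho=\{10,\dots,n\}$, and let $H'\in\mathcal H$ be the Schur complement. Take $y_0=(-1,0,e)$, where $e$ is the vector of ones indexed by $\rho$.

For each $i>1$, subtract $M_{i1}/M_{11}$ times the first component of $f_M(y)-f_M(y_0)$ from the $i$-th. Near $y_0$ the result is

$$\big(M_{11}(y_1+1)-M_{1\beta}\,y_\beta^-,\quad f_{H'}(y_\beta),\quad y_\rho-e-D\,y_\beta^-\big)$$

for some matrix $D$. Apply $L_0$ to the middle block. A zero must then have $y_\beta=0$, and so equals $y_0$. This remains true while $M_{1\beta}$ and $D$ are shrunk to zero. By (H1) and (H2), the index is $h(L_0f_{H'})=1$. ■

## 4. The Role of the Hopf Invariant.

The next proof computes one index in two ways. Because the state space is convex, the periodic orbits of the iteration inherit the index of a Hopf point. Because orbits must leave a region in which there is no solution, the index of long periodic orbits is zero.

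**Theorem 4.** Let $M\in\mathbf R_0$, and let $B\subset B_M$ be a closed ball of positive radius about the origin. If there is a stable iteration over $B$, then $\deg M=\pm1$ and $M$ has no Hopf point.

**Proof.** Write $f=f_M$. Extend $T$ and $Z$ to $B\times R^N$ by first projecting onto $X$, and put $Y(q,x)=q+MZ(q,x)-Z(q,x)$. Then

$$f(Y(q,x))=q\quad\text{whenever $x$ is chain recurrent for }T(q,\cdot). \tag{4}$$

For $\mathbf x=(x_1,\dots,x_m)\in R^{Nm}$, with indices modulo $m$, define

$$c(q_1,\dots,q_m;\mathbf x)=\big(x_{i+1}-T(q_i,x_i)\big)_{i=1}^m,\qquad c_q(\mathbf x)=c(q,\dots,q;\mathbf x).$$

All zeros of these maps lie in $X^m$. The zeros of $c_q$ are periodic orbits, so (4) applies to them.

*Step 1: the degree.* Let $K$ be a closed ball about the origin with $f(K)\subset\operatorname{int}B$. For any $m$, define

$$G(q,\mathbf x)=\big(c_q(\mathbf x),\,Y(q,x_1)\big)\quad\text{on }\operatorname{int}B\times R^{Nm}.$$

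By (4), the set $G^{-1}(\{0\}\times K)$ is compact, and $(\mathrm{id}\times f)\circ G$ agrees with $(c_q(\mathbf x),q)$ wherever $c_q(\mathbf x)=0$. The latter map has degree $\pm1$, as one sees by deforming $T$ linearly to a constant map into the convex set $X$. Consequently

$$\deg(G,\{0\}\times K)\cdot\deg M=\pm1, \tag{5}$$

and both factors are $\pm1$.

*Step 2: near and far cycles.* Suppose that $y_0$ is a Hopf point, with $L$ and $g$ as in the definition. After scaling, we may assume $y_0\in K$. Put $q_0=f(y_0)$ and $\sigma(q,x)=\|Y(q,x)-y_0\|$. Choose $a>0$ so that $y_0$ is the only zero of $g$ with $\|y-y_0\|\le3a$. Let $d\ne0$ belong to the kernel of $L$, and put $q(s)=q_0+sd$ for $-1\le s\le1$.

We claim that if $d$ is short enough, then for all $m$ and all $s_1,\dots,s_m$, each zero of $c(q(s_1),\dots,q(s_m);\cdot)$ is of one of two kinds:

- *near*: $\sigma(q(s),x_i)<a$ for all $i$ and $s$;
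- *far*: $\sigma(q(s),x_i)>3a$ for all $i$ and $s$.

Otherwise, along a sequence $d\to0$, there are consecutive points $x,x'$ of such cycles and parameters $q,q'\to q_0$ for which $\sigma(q,x)$ and $\sigma(q',x')$ are neither both below $a$ nor both above $3a$. By uniform continuity, these cycles are $\delta$-cycles of $T(q_0,\cdot)$ with $\delta\to0$. Along a subsequence, $x$ therefore tends to a chain recurrent point $x_*$, and $x'$ tends to $T(q_0,x_*)$.

By stability, the values of $Y(q_0,\cdot)$ at these two limits lie in one component of $f^{-1}(q_0)$. The only point of $f^{-1}(q_0)$ within distance $3a$ of $y_0$ is $y_0$ itself. So the two limiting values of $\sigma$ are both $0$ or both above $3a$, a contradiction. Fix such a $d$, short enough also that the segment lies in $\operatorname{int}B$.

*Step 3: the index is zero.* Let $q=q(1)$ or $q=q(-1)$. Any point of $f^{-1}(q)$ is a zero of $g$ other than $y_0$, so it is farther than $3a$ from $y_0$. By (4), no orbit of $T(q,\cdot)$ can satisfy $\sigma\le a$ forever, since its limit points are chain recurrent. By compactness, there is a $k\ge2$ such that, for either choice of $q$, no $k$ consecutive points of an orbit in $X$ all satisfy $\sigma\le a$.

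Take $m=2k$. It follows that

$$\text{there is no near zero if $k$ consecutive $s_i$ all equal $1$, or all equal $-1$.} \tag{6}$$

For a path $\mathbf s:[-1,1]\to[-1,1]^m$ from $(-1,\dots,-1)$ to $(1,\dots,1)$, consider

$$\Phi_{\mathbf s}(t,\mathbf x)=c\big(q(s_1(t)),\dots,q(s_m(t));\mathbf x\big)\quad\text{on }\Omega=(-1,1)\times\{\mathbf x:\sigma(q_0,x_1)<2a\}.$$

Its zeros are near, so they satisfy $\sigma(q_0,x_1)\le a$. By (6), they do not accumulate at $t=\pm1$. Thus the zero set is compact. The same holds for the linear homotopy between any two paths, so $h(\Phi_{\mathbf s})$ does not depend on the path.

Now choose the path that first raises $s_1,\dots,s_k$ from $-1$ to $1$, keeping the other coordinates at $-1$, and then raises the others. By (6), the corresponding map has no zeros. The map belonging to the diagonal path,

$$\Phi(t,\mathbf x)=c_{q(t)}(\mathbf x),$$

therefore has $h(\Phi)=0$.

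*Step 4: the index is one.* Restrict $g$ to the ball $\|y-y_0\|<2a$. By (5), (H2) and (H3), the map

$$(\mathrm{id}\times g)\circ G=\big(c_q(\mathbf x),\ g(Y(q,x_1))\big)$$

has index $1$. By (4), it agrees with

$$\Psi(q,\mathbf x)=\big(c_q(\mathbf x),\ L(q-q_0)\big)$$

wherever $c_q(\mathbf x)=0$. So $\Psi$ has index $1$ on the same domain. Its zeros there are the pairs $(q_0,\mathbf x)$ with $c_{q_0}(\mathbf x)=0$ and $Y(q_0,x_1)=y_0$.

The zeros of $\Phi$ are the pairs $(0,\mathbf x)$ with these same $\mathbf x$. Indeed, if $\Phi(t,\mathbf x)=0$, then $Y(q(t),x_1)$ is a zero of $g$ within $a$ of $y_0$. It must equal $y_0$, and (4) gives $t=0$.

Write $q=q(t)+p$, with $p$ in a complement of the kernel of $L$. For $(t,\mathbf x)\in\Omega$ and $p$ small, the homotopy $(c_{q(t)+\lambda p}(\mathbf x),\,Lp)$, $0\le\lambda\le1$, has exactly the zeros just described. It joins $\Psi$ to the product of $\Phi$ with a linear isomorphism. Hence $h(\Phi)=1$, contrary to Step 3. ■

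We can now answer the first question.

**Theorem 5.** Let $M$ be a positive matrix with a principal submatrix in $\mathcal O$, for instance one of the matrices (3). Let $B$ be any closed ball of positive radius about the origin. Then

(a) every regular formulation over $B$ has a spurious KKT point for some $q\in B$;

(b) there is no stable iteration over $B$.

If the entries of an $n\times n$ matrix are independent and uniform on $(0,1)$, the hypothesis holds with probability at least $1-\theta^{\lfloor n/9\rfloor}$, where $\theta<1$ is an absolute constant.

**Proof.** Lemma 3 and Theorem 4 give (b), and Lemma 1 then gives (a). Since $\mathcal O$ is a nonempty open cone of positive matrices, each of $\lfloor n/9\rfloor$ disjoint diagonal blocks belongs to it independently, with the same positive probability. ■

**Remarks.**

1. Positive matrices are copositive-plus and have degree $1$. Their problems are always solvable, and the degree does not detect the obstruction.

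2. As $\varepsilon\to0$, the matrix $M_\varepsilon$ tends to the positive semi-definite matrix $E$, for which (1) has no spurious KKT point. Thus matrices with no such regular formulation come arbitrarily close to the sufficient ones.

3. Like the theorems of [4], Theorem 5 concerns exact solutions for every $q$, and its proof uses a degenerate instance $q_0$. It makes no claim about approximate solutions or about methods that work for almost all $q$. Nor do we claim that the necessary conditions of Theorem 4 are sufficient.

## 5. The Role of Persistence.

In this section $M$ is arbitrary and $B=B_M$. Each nonsingular $n\times n$ submatrix $v$ of $(I,-M)$ determines a basic solution $(w^v(q),z^v(q))$ of $w-Mz=q$, which is linear in $q$. Let $\Delta$ be the standard simplex with one vertex for each $v$. Let $K(q)$ be the subcomplex of $\Delta$ formed by the sets of vertices in which every pair $v,v'$, equal or not, satisfies

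$$z^v(q)\ge0,\qquad w^v(q)\ge0,\qquad z^v(q)^Tw^{v'}(q)=0 .$$

The last equation is the convexity condition of [4, Theorem 5]. It ensures that

$$\zeta(q,t)=\sum_vt_vz^v(q)\in S(q,M)\quad\text{for all }t\in K(q).$$

**Lemma 6.**

(a) $K(q')\subset K(q)$ for all $q'$ close to $q$.

(b) The map $\zeta(q,\cdot)$ induces a bijection $\Gamma\mapsto S_\Gamma(q)$ from the components of $K(q)$ to those of $S(q,M)$.

(c) If $q^j\to q$ and $z^j\to z$, with $z^j\in S_{\Gamma_j}(q^j)$ and $z\in S_\Gamma(q)$, then $\Gamma_j\subset\Gamma$ for all large $j$.

**Proof.** Each simplex is present for a closed set of $q$, which gives (a).

The set $S(q,M)$ is the union of the faces $S^\alpha(q)$ of the feasible polyhedron on which $w_\alpha=0$ and $z_{\bar\alpha}=0$. That polyhedron contains no line. So each nonempty face, and each nonempty intersection of two faces, contains some $z^v(q)$. The $v$ with $z^v(q)\in S^\alpha(q)$ span a simplex of $K(q)$. A chain of intersecting faces thus gives a chain of intersecting simplices, and (b) follows.

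If (c) fails, pass to a subsequence with $\Gamma_j\not\subset\Gamma$ along which $z^j$ and $z^v(q^j)$ lie in $S^\alpha(q^j)$ for fixed $\alpha$ and $v$. Then $z$ and $z^v(q)$ lie in $S^\alpha(q)$, so $v$ belongs to both $\Gamma_j$ and $\Gamma$. By (a), $\Gamma_j\subset\Gamma$ for large $j$, a contradiction. ■

**Definition.** The matrix $M$ is *persistent* if one can choose, for each $q\in B$, a nonempty set $\mathcal P(q)$ of components of $K(q)$ with the following property. Each $\Gamma\in\mathcal P(q)$ contains a member of $\mathcal P(q')$ for all $q'\in B$ close to $q$.

This is a relative of the stability requirements imposed on components of equilibria in game theory [10].

**Lemma 7.** Copositive-plus matrices are persistent. So are $\mathbf R_0$-matrices of nonzero degree.

**Proof.** In both cases, the solution sets are locally uniformly bounded over $\operatorname{int}B$, and $f_M$ has a constant nonzero degree there. This is clear in the second case.

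In the first case, put $M^\lambda=(1-\lambda)M+\lambda I$ for $0\le\lambda\le1$. Suppose there were unbounded solutions of problems $(q^j,M^{\lambda_j})$ with $q^j\to q\in\operatorname{int}B$. Normalizing and taking limits would give $\lambda$ and $\bar z\neq0$ with $\bar z\in S(0,M^\lambda)$ and $q^T\bar z\le0$. Copositivity forces $\lambda=0$, and the plus property gives $M^T\bar z=-M\bar z\le0$. Thus $\bar z$ is a nonzero element of the dual cone of $B$, so $q^T\bar z>0$, a contradiction. The homotopy $M^\lambda$ now shows that the degree is $1$.

Let $\Gamma$ be a component of $K(q)$, and let $W$ be an open ball about $q$ on which Lemma 6(a) holds. For $q'\in W\cap\operatorname{int}B$, divide $S(q',M)$ into two parts, according to whether the corresponding component of $K(q')$ lies in $\Gamma$. By Lemma 6(c), both parts have closed graphs. The degree of $f_M$ near the first part is therefore locally constant in $q'$. It is then constant on the nonempty convex set $W\cap\operatorname{int}B$; call it $i(q,\Gamma)$.

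By additivity of degree, the numbers $i(q,\Gamma)$ have nonzero sum over $\Gamma$. Moreover, for $q'\in W\cap B$, the number $i(q,\Gamma)$ is the sum of $i(q',\Gamma')$ over the components $\Gamma'\subset\Gamma$ of $K(q')$. Take $\mathcal P(q)=\{\Gamma:i(q,\Gamma)\ne0\}$. ■

A *second-order point* of a quadratic program is a KKT point at which the Hessian is positive semi-definite along the smallest face containing the point. Every local minimizer is a second-order point.

**Theorem 8.** For $M\in R^{n\times n}$, the following statements are equivalent.

(a) $M$ is persistent.

(b) There is a formulation over $B_M$ that is a quadratic program on a fixed polytope, with coefficients continuous in $q$, and has no spurious second-order point.

(c) There is a formulation over $B_M$ with no spurious local minimizer.

(d) There are a torus $X$ and continuous maps $\phi,Z$ on $B_M\times X$, with $\phi$ smooth in $x$ and $\nabla\phi$ continuous, such that $Z(q,x)\in S(q,M)$ whenever $\nabla\phi(q,x)=0$.

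**Proof.** (b) ⇒ (c). This is immediate.

(c) or (d) ⇒ (a). In case (c), put $\psi(q,x)=\phi(q,\Pi(q,x))+\|x-\Pi(q,x)\|$ on $R^N$. Its local minimizers lie in $X(q)$ and are local minimizers of the program. In case (d), put $\psi=\phi$. Let $\mathcal P(q)$ consist of those $\Gamma$ for which there is a nonempty compact set $U$ such that all minimizers of $\psi(q,\cdot)$ over $U$ are interior to $U$ and have outputs in $S_\Gamma(q)$.

Suppose only that all the minimizers over some compact $U$ are interior. They are then local minimizers, so their outputs are solutions. The finitely many components of $S(q,M)$ divide them into disjoint compact pieces. A small compact neighborhood of any nonempty piece shows that the corresponding component belongs to $\mathcal P(q)$.

Applied to a compact neighborhood of the global minimizers, this observation shows that $\mathcal P(q)\neq\emptyset$. Now let $U$ witness $\Gamma\in\mathcal P(q)$. As $q'\to q$, the minimizers of $\psi(q',\cdot)$ over $U$ accumulate only at minimizers of $\psi(q,\cdot)$. So they are eventually interior, and by Lemma 6(c) their outputs belong to components contained in $\Gamma$. The observation supplies a member of $\mathcal P(q')$ inside $\Gamma$.

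(a) ⇒ (b) and (d). We treat the two together. A *good point* means a second-order point for (b), and a stationary point for (d).

For each $p\ge1$ we need a space $\Sigma$, functions $\gamma_1,\dots,\gamma_p$ on it, and disjoint closed subsets $I_1,\dots,I_p$, such that

$$\text{if }0\ne\lambda\ge0,\text{ every good point of }\textstyle\sum_i\lambda_i\gamma_i\text{ lies in some }I_i\text{ with }\lambda_i>0. \tag{7}$$

For (b), take the standard simplex in $R^p$, its vertices $I_i$, and $\gamma_i(\omega)=-\omega_i-\omega_i^2$. At a KKT point, $\omega_i>0$ implies $\lambda_i>0$. Two positive coordinates would then give a direction of negative curvature within the face, so (7) holds. For (d), take a circle, disjoint closed arcs $I_i$, and smooth periodic functions with $\gamma_i'=1$ outside $I_i$. Outside the arcs with $\lambda_i>0$, the derivative of the sum is $\sum_i\lambda_i>0$, so (7) holds again.

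A *scheme* $(X,\phi,t)$ consists of a product $X$ of such spaces, an objective $\phi$ of the required type, and a continuous map $t:X\to\Delta$. It *works at $q$* if $t(x)\in K(q)$ for every good point $x$ of $\phi(q,\cdot)$.

Schemes can be combined as follows. Let $(X_i,\phi_i,t_i)$, $1\le i\le p$, be schemes whose maps $t_i$ take values in a connected subcomplex $\Gamma$ and are null-homotopic there. Let $W_i$ be the interior, relative to $B$, of the set where the $i$-th scheme works. Choose continuous functions $\lambda_i\ge0$ on $B$ that are positive exactly on $W_i$. On $\Sigma\times X_1\times\dots\times X_p$ put

$$\phi(q,\omega,x_1,\dots,x_p)=\sum_i\big(\lambda_i(q)\gamma_i(\omega)+\phi_i(q,x_i)\big).$$

Fix a vertex $v$ of $\Gamma$ and homotopies $\theta_i:[0,1]\times X_i\to\Gamma$ from the constant $v$ to $t_i$. Choose continuous functions $\beta_i:\Sigma\to[0,1]$ with disjoint supports and with $\beta_i=1$ on $I_i$. Define $t=\theta_i(\beta_i(\omega),x_i)$ on the support of $\beta_i$, and $t=v$ elsewhere. Shrinking the $\beta_i$ to zero shows that $t$ is null-homotopic in $\Gamma$.

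The objective is separable, so a good point is good in each factor. By (7), the combined scheme works on $\bigcup_iW_i$. It also works at every $q$ with $\Gamma\subset K(q)$.

We now attach a scheme to each connected subcomplex $\Gamma$ of $\Delta$. For a vertex, take a one-point space with $t$ equal to that vertex. For any other $\Gamma$, combine within $\Gamma$ the schemes of all its proper connected subcomplexes. Let $W_\Gamma$ be the relative interior of the set where the scheme of $\Gamma$ works.

We claim that $\Gamma\in\mathcal P(q)$ implies $q\in W_\Gamma$, and we use induction on $\Gamma$. For $q'\in B$ close to $q$, there is a $\Gamma'\in\mathcal P(q')$ inside $\Gamma$. If $\Gamma'=\Gamma$, then $\Gamma\subset K(q')$. Otherwise $q'\in W_{\Gamma'}$ by induction. In both cases the scheme of $\Gamma$ works at $q'$, which proves the claim.

The sets $W_\Gamma$ therefore cover $B$. Combining all the schemes within $\Delta$ gives one that works everywhere. Take $Z(q,x)=\zeta(q,t(x))$, extended in case (b) by projection onto the polytope. ■

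**Remarks.**

1. By Lemma 7, statements (b), (c) and (d) hold for every copositive-plus matrix. For $M_\varepsilon$, the program in (b) is regular, so Theorem 5 says that it has spurious KKT points. Each of them has a direction of negative curvature.

2. Lifting (d) to a periodic function on $R^N$ gives a program that attains its minimum, satisfies (F1), (F3) and (F4), and has no spurious KKT point. Thus (F2) cannot be dropped from Theorem 5.

3. The programs of Theorem 8 are very large, and Lemma 7 uses degree theory. The theorem determines which formulations exist. It gives neither an efficient algorithm nor an independent proof of Lemke's theorem.

## 6. A Special Case.

Theorem 5 carries over to bimatrix games. The state $x$ below may hold any finite number of real memory variables, and the rule may use the payoffs of both players.

**Corollary 9.** Let $\mathcal G$ be the set of $10\times10$ bimatrix games with payoffs in $[-1,1]$, and let $X\subset R^N$ be nonempty, compact and convex. Let $T:\mathcal G\times X\to X$ be continuous, and let $Z$ be a continuous map from $\mathcal G\times X$ to mixed strategy pairs. Then for some game $\mathsf g$, there is a chain recurrent point $x$ of $T(\mathsf g,\cdot)$ such that $Z(\mathsf g,x)$ and $Z(\mathsf g,T(\mathsf g,x))$ do not both belong to a single component of the set of Nash equilibria.

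If $T$ is the time-one map of a semiflow that is jointly continuous in game, time and state, then for some game a chain recurrent state has an output that is not a Nash equilibrium.

**Proof.** Take $M\in\mathcal O$ with entries below $\frac12$, and let $\mu$ be its smallest entry. For $\|q\|\le\mu/2$, define a matrix $A(q)$ with indices $0,\dots,9$ by

$$A_{0j}=0\ \ (j\ge0),\qquad A_{i0}=q_i\ \ (i\ge1),\qquad A_{ij}=q_i+M_{ij}\ \ (i,j\ge1).$$

Consider the imitation game [14] in which the row player's payoff matrix is $-A(q)$ and the column player's is $I$. Let $(\xi,\eta)$ be an equilibrium and put $z=(\eta_1,\dots,\eta_9)$. Then $A(q)\eta=(0,\ q+Mz)$.

The support of $\eta$ lies in that of $\xi$, and so in the set of indices minimizing $A(q)\eta$. If $\eta_0=0$, then $q+Mz>0$, and $0$ is the only minimizing index, which is impossible. Thus $\eta_0>0$, the minimum is $0$, and $z\in S(q,M)$.

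The continuous map $(\xi,\eta)\mapsto z$ therefore sends each component of equilibria into a component of $S(q,M)$. If the first assertion failed, we would obtain a stable iteration, contrary to Theorem 5.

A semiflow commutes with its time-one map, so it carries chain recurrent points of that map to chain recurrent points. If all such points had equilibrium outputs, the trajectory from $x$ to $T(\mathsf g,x)$ would connect the two outputs within the set of equilibria. This contradicts the first assertion. ■

**Remark.** Convergence of every exact orbit is weaker than stability, and Corollary 9 does not exclude it. For continuous updates that converge in this weaker sense, see Wang [18].
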